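\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\e}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Varying Coefficient Modal Regression for Longitudinal and Functional Data: Minimax Rates and Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\sc Summary}
We determine the minimax rate of varying coefficient modal regression when each of $n$ subjects is observed at $N$ random times, for every $N$ from a single visit to a fully observed curve. The rate solves one equation involving the smoothness of the coefficients, the smoothness of the error density and the roughness of the error process. Rough errors make the problem easier, and the rate changes form at Hurst index $1/3$. From fully observed curves, constant coefficients can be estimated at the root-$n$ rate exactly when the index is below $1/3$. Varying coefficients cannot be estimated at that rate for any positive index, although the mean function can. Local polynomial modal regression on the pooled data attains the minimax rate in every regime. We also construct a cross-validation rule that compares fits in pairs. It satisfies an oracle inequality with leading constant one for the coverage of short prediction intervals. For every positive index, it selects the two bandwidths so as to attain the minimax integrated risk, without knowledge of either smoothness or of the index.

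\vspace*{.2in}
\noindent{\it Some key words:} Cross-validation; Functional data; Local time; Minimax rate; Modal regression; Phase transition.

\section{Introduction}

Let $Y$ be a response, $X$ a $p$-dimensional predictor and $U$ a time. Modal regression describes the most likely value of $Y$ given the predictors. Its linear form was developed by Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014). For nonparametric forms see Chen et al.\ (2016) and Feng et al.\ (2020), and for optimal rates without predictors see Romano (1988), Tsybakov (1990) and Klemel\"a (2005). Yao and Xiang (2016) introduced the varying coefficient model
\begin{equation}
\mathrm{Mode}(Y\mid X,U)=X^Tg(U),\label{model}
\end{equation}
and named functional and longitudinal data as a reason for it. Their theory covers independent observations and gives the rate $n^{-1/4}$ for a local linear fit. They also asked how cross-validation could be adapted to choose their bandwidths. Ma et al.\ (2020) studied variable selection in (\ref{model}), and Ullah et al.\ (2021) studied linear modal regression for panels with fixed effects. To our knowledge, it is not known what accuracy is possible in (\ref{model}) as the visits to each subject become dense.

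For the mean, this question is settled. With $n$ subjects, $N$ random visits each and a mean function of smoothness $\alpha$, the minimax rate is $(nN)^{-\alpha/(2\alpha+1)}+n^{-1/2}$ (Cai and Yuan, 2011); see also Zhang and Wang (2016). Complete curves can simply be averaged. For the mode, the $n$ values available at one time give only the rate $n^{-2/7}$ when the density has three derivatives. Any gain must come from neighboring times, at which the errors are strongly dependent.

In this article, we find how large that gain is. Let $\sigma(t)$ measure how far the error process moves in time $t$. Suppose that $g$ has $\alpha$ derivatives and the error density has $s+1$. We show that the minimax rate, both at a point and in $L^2$, is the solution $r$ of
\begin{equation}
nr^2=\frac1{Nhb^3}+\frac1h\int_0^h\frac{dt}{\{b+\sigma(t)\}^3},\qquad h=r^{1/\alpha},\quad b=r^{1/s}.\label{rate}
\end{equation}
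For $\alpha=s=2$, the case of Yao and Xiang, complete curves give $n^{-2/7}$ for differentiable error paths, $n^{-1/3}$ for paths of Brownian type, and rates approaching $n^{-1/2}$ for rougher ones. The pointwise lower bound for complete curves already holds among arbitrarily small reweightings of a single Gaussian process.

The best bandwidths thus depend on three unknown features, which makes the question about cross-validation more pressing. No loss function has the mode as its minimizer for all densities (Heinrich, 2014), so the usual recipe is unavailable. Selectors were proposed by Chen et al.\ (2016) and Zhou and Huang (2019), but we know of no optimality theorem for them, even with independent data. We give a hold-out rule that is asymptotically optimal for every $N$, including $N=1$.

Several earlier ideas enter our work. Irregular paths are known to speed up density estimation from one long stationary record (Castellana and Leadbetter, 1986; Blanke and Bosq, 2000), and Dalalyan and Kutoyants (2003) treated the density derivative of a diffusion. The index $1/3$ is known in probability as the threshold below which fractional Brownian local time has a square integrable spatial derivative (Geman and Horowitz, 1980; Jaramillo et al., 2021). Selection by pairwise comparison follows Birg\'e (2006) and Baraud et al.\ (2017), and each comparison is tuned in the manner of Goldenshluger and Lepski (2011).

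Section 2 gives the model, the estimator and the minimax theory. Section 3 treats cross-validation. Section 4 works out examples, and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

\section{Modal Regression with Repeated Measurements}

\subsection{Model introduction}

A subject is a random element $\omega$ with law $Q$. It determines a distribution $P_\omega$ for one visit $O=(U,X,Y)$, and the visit time $U\in[0,1]$ has the same density $f$ under every $P_\omega$. We draw independent subjects $\omega_1,\ldots,\omega_n$ and, given these, observe independent visits $O_{ij}\sim P_{\omega_i}$, $j=1,\ldots,N$. Model (\ref{model}) refers to the law of one visit to a random subject. In the leading example, $\omega_i$ is a pair of curves $\{X_i(\cdot),\epsilon_i(\cdot)\}$ and
\[
Y_{ij}=X_i(U_{ij})^Tg(U_{ij})+\epsilon_i(U_{ij}).
\]
Independent measurement errors may be included in $P_\omega$.

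For a function $\xi$ of a visit, write $\PP_i\xi=N^{-1}\sum_j\xi(O_{ij})$ and $\bar\xi(\omega)=\int\xi\,dP_\omega$. We allow $N=\infty$, the case of complete curves. Then $\PP_i=P_{\omega_i}$ is observed and $1/N=0$.

Let $q(\cdot\mid x,u)$ be the conditional density of $Y-X^Tg(U)$. The class $\cP=\cP(\alpha,s,\sigma,L)$ consists of all models satisfying conditions (A1)--(A4) in the Appendix, in which $L$ is a common bound. The other three parameters have the following meaning.
\begin{itemize}
\item The coefficients are H\"older of order $\alpha\ge1$. We use $\alpha=\infty$ to denote \emph{constant} coefficients, with the conventions $1/\alpha=0$, $h=1$ and $h^\alpha=0$.
\item The density $q(\cdot\mid x,u)$ is H\"older of order $s+1$, where $s\ge2$, and has a quadratic peak at zero. It may be skewed, may have other local maxima, and need not be continuous in $(x,u)$.
\item The function $\sigma:[0,1]\to[0,1]$ is nondecreasing. The joint density of two responses of a subject at time lag $t$ has mixed partial derivative at most $L\sigma(t)^{-3}$ in absolute value, possibly after a reweighting of the subjects.
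\end{itemize}
A standardized Gaussian process with correlation function $\rho$ satisfies the last requirement with $\sigma\asymp(1-\rho^2)^{1/2}$. Hurst index $H$ therefore corresponds to $\sigma(t)=t^H$.

\subsection{Estimation procedure}

We apply the objective function of Yao and Xiang (2016) to the pooled visits. Fix $u_0\in[0,1]$, a degree $k_0$ and bandwidths $h,b\in(0,1]$, which are their $h_1,h_2$. For a kernel $K$ write $K_h=h^{-1}K(\cdot/h)$. Put $z=(1,t,\ldots,t^{k_0})^T\otimes X$ with $t=(U-u_0)/h$, and let $d=p(k_0+1)$. Define
\begin{equation}
\ell(\theta)=\frac1n\sum_{i=1}^n\PP_i\left\{K_h(U-u_0)\,\phi_b(Y-\theta^Tz)\right\}.\label{obj}
\end{equation}
Let $\hat\theta$ be a measurably chosen global maximizer of $\ell$ over $\Theta=[-L,L]^d$. The estimate $\hat g_{h,b}(u_0)$ consists of the first $p$ entries of $\hat\theta$. The kernels are specified in (A5). For $s=2$, one may take $\phi$ to be the normal density, and the EM algorithm of Yao and Xiang can then be used to search for the maximum. The estimate uses no model for the dependence within subjects.

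\subsection{Theoretical properties}

The letters $c$ and $C$ denote positive constants that depend only on $p,\alpha,s,L,k_0$, the kernels and, where condition (A6) is assumed, its constant $A$. They do not otherwise depend on $\sigma$, and never on $n$, $N$ or $u_0$. Define
\[
J(h,b)=\frac1h\int_0^h\frac{dt}{\{b+\sigma(t)\}^3},\qquad
\lambda^2(h,b)=\frac1{nNhb^3}+\frac{J(h,b)}n .
\]

\begin{thm}\label{upper}
Assume (A1)--(A5). If $\lambda(h,b)\le b^2$, then for every $u_0\in[0,1]$,
\[
\e\,|\hat g_{h,b}(u_0)-g(u_0)|^2\le C\{h^{2\alpha}+b^{2s}+\lambda^2(h,b)\}.
\]
\end{thm}

The function $J$ is continuous, nonincreasing in each argument, and satisfies $1/8\le J\le b^{-3}$. Hence, for every real $n\ge2$, equation (\ref{rate}), which reads $\lambda(r^{1/\alpha},r^{1/s})=r$, has a unique solution $r_{n,N}$ in $(0,1]$, and $r_{n,N}\ge(8n)^{-1/2}$. By monotonicity, $r_{n,N}$ is at least the larger of the two solutions obtained by keeping one term of $\lambda^2$, and at most $\sqrt2$ times that solution. Thus
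\begin{equation}
r_{n,N}\asymp(nN)^{-1/(2+1/\alpha+3/s)}+r_{n,\infty}.\label{split}
\end{equation}
The first term is the rate for $nN$ independent observations. The second is the rate for complete curves.

The next theorem is our main result. Its condition (A6) asks that $\sigma$ be realized by some stationary Gaussian model. This is so for $\sigma(t)=t^H$, $0\le H\le1$; see Section 4.

\begin{thm}\label{minimax}
Let $1\le\alpha\le\infty$ and $s\ge2$, and let $\sigma$ satisfy (A6). There is $L_0=L_0(\alpha,s,A)$ such that, for $L\ge L_0$, all $n\ge2$, all $1\le N\le\infty$ and all $u_0\in[0,1]$,
\[
\inf_{\tilde g}\sup_{\cP}\e\,|\tilde g(u_0)-g(u_0)|^2\ \asymp\
\inf_{\tilde g}\sup_{\cP}\e\int_0^1|\tilde g-g|^2\ \asymp\ r_{n,N}^2,
\]
where the infima are over all estimators. Under (A5), both rates are attained by $\hat g_{h,b}$ with $h=r_{n,N}^{1/\alpha}$ and $b=r_{n,N}^{1/s}$.
\end{thm}

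The term $r_{n,\infty}$ is already forced by models very close to a Gaussian one.

\begin{thm}\label{local}
In the setting of Theorem \ref{minimax}, let $Q_0$ be the law of any Gaussian process as in (A6), and let $0<\varepsilon\le1$. For each $n\ge2$ and $u_0$ there is a law $Q_1$ with $|dQ_1/dQ_0-1|\le\varepsilon$ and the following properties. The models given by $Q_0$ and $Q_1$ belong to $\cP$. Every estimator of $g(u_0)$, even one that sees the $n$ complete paths, has mean squared error at least $c\varepsilon^2r_{n,\infty}^2$ under one of them.
\end{thm}

Solving (\ref{rate}) gives the phase diagram and a criterion for the parametric rate.

\begin{cor}\label{phase}
Let $\sigma(t)=t^H$ with $0\le H\le1$. The minimax rate is (\ref{split}) where, with constants depending also on $H$,
\[
r_{n,\infty}\asymp
\begin{cases}
n^{-1/(2+3/s)}, & \alpha\le Hs,\\
n^{-1/\{2+1/\alpha+(3-1/H)/s\}}, & \alpha>Hs,\ H>1/3,\\
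(n/\log n)^{-1/(2+1/\alpha)}, & \alpha>Hs,\ H=1/3,\\
n^{-1/(2+3H/\alpha)}, & \alpha>Hs,\ H<1/3.
\end{cases}
\]
\end{cor}

\begin{cor}\label{rootn}
In the setting of Theorem \ref{minimax}, fix $\sigma$ and let $N=\infty$. For constant coefficients, the minimax rate is $n^{-1/2}$ if and only if
\[
\int_0^1\sigma(t)^{-3}\,dt<\infty .
\]
For $\alpha<\infty$, it is $n^{-1/2}$ if and only if $\sigma(0+)>0$.
\end{cor}

In the first regime of Corollary \ref{phase}, complete curves are worth no more than the $n$ responses at time $u_0$, and $\alpha$ plays no role. In the last two regimes, $s$ plays no role. To interpret the threshold, let $b\to0$ in (\ref{obj}) with $N=\infty$. Formally, each subject contributes a weighted local time at zero of its residual curve. For $H<1/3$ the derivative of this local time has finite variance, so a small $b$ costs nothing.

\section{Cross-Validation for Modal Regression}

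Yao and Xiang (2016) judge a fit $\tilde g$ by the coverage of short prediction intervals centered at $X^T\tilde g(U)$. As the length of the interval tends to zero, the coverage lost per unit length, relative to the true $g$, tends to
\[
\cE(\tilde g)=\e\left[q(0\mid X,U)-q\{X^T(\tilde g-g)(U)\mid X,U\}\right].
\]
Here the expectation is over a new visit. By (A1) and (A3), $\cE(\tilde g)\asymp\int_0^1|\tilde g-g|^2$ whenever $\tilde g$ takes values in $[-L,L]^p$.

Let $\tilde g_1,\ldots,\tilde g_M$ be fits computed from training data, and let $n$ further subjects be available for validation. We estimate each difference $\cE(\tilde g_k)-\cE(\tilde g_l)$ with its own bandwidth. The advantage is that both the bias and the standard deviation of such an estimate shrink with the distance between the two fits.

In this section, $\phi$ is a Schwartz function with integral one and all higher moments zero. Any real $\phi$ whose Fourier transform is smooth, compactly supported and equal to one near the origin will do. Let $\cB=\{2^{-j}:0\le j\le\log_2n\}$ and $\Lambda=3\log(Mn)$.

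\begin{description}
\item[Step 1.] For a pair $(k,l)$ and each $b\in\cB$, let $T(b)$ and $\hat v(b)$ be the sample mean and the unbiased sample variance of $\PP_1\xi_b,\ldots,\PP_n\xi_b$, where
\[
\xi_b=\phi_b\{Y-X^T\tilde g_l(U)\}-\phi_b\{Y-X^T\tilde g_k(U)\}.
\]
With $\Delta(u)$ the $\ell_1$ norm of $\tilde g_l(u)-\tilde g_k(u)$, put
\[
\hat\lambda(b)=\left\{\frac{2\Lambda\hat v(b)}n\right\}^{1/2}+\frac{14\Lambda\|\phi'\|_\infty}{3(n-1)b^2}\max_i\PP_i\Delta(U).
\]
\item[Step 2.] Let $\hat b$ minimize $\hat B(b)+\hat\lambda(b)$ over $\cB$, where
\[
\hat B(b)=\max_{b'\in\cB,\ b'\le b}\left\{|T(b)-T(b')|-\hat\lambda(b)-\hat\lambda(b')\right\}_+ .
\]
Set $\hat D_{kl}=T(\hat b)$.
\item[Step 3.] Select an index $\hat k$ that minimizes $\max_l\hat D_{kl}$.
\end{description}

These steps involve none of $\alpha$, $s$, $\sigma$ and $L$. Let $\bar r$ be the solution of (\ref{rate}) with $\alpha=\infty$ and with $n/\log n$ in place of $n$. Up to a logarithm, this is the rate for a constant coefficient.

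\begin{thm}\label{oracle}
Assume (A1)--(A4). Let $n\ge8$ and $M\le n^L$, and let the fits take values in $[-L,L]^p$. Given the training data, with probability at least $1-Cn^{-2}$,
\[
\cE(\tilde g_{\hat k})^{1/2}\le\min_k\cE(\tilde g_k)^{1/2}+C\bar r .
\]
\end{thm}

The fits are arbitrary, so the rule can also choose among sets of predictors or methods of estimation. Whenever $\min_k\cE(\tilde g_k)/\bar r^2\to\infty$ in probability, we obtain $\cE(\tilde g_{\hat k})/\min_k\cE(\tilde g_k)\to1$ in probability. For $N=1$ and $s=2$, $\bar r^2$ is of order $(n/\log n)^{-4/7}$, while the optimized asymptotic integrated squared error of Yao and Xiang is of order $n^{-1/2}$.

To choose bandwidths from $2n$ subjects, compute $\hat g_{h,b}$ for $(h,b)\in\cB^2$ from the first $n$, and apply the rule with the other $n$. Call the result $\hat g_{\rm cv}$. Its only prior input is the box $\Theta$.

\begin{thm}\label{adapt}
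Let $K$ satisfy (A5). Let $1\le\alpha\le k_0+1$, $s\ge2$, $\sigma(t)=t^H$ with $0<H\le1$, and $L\ge L_0$. As $n\to\infty$, uniformly in $1\le N\le\infty$,
\[
\sup_{\cP}\e\int_0^1|\hat g_{\rm cv}-g|^2=O(r_{2n,N}^2),\qquad
\frac{\sup_{\cP}\e\,\cE(\hat g_{\rm cv})}{\sup_{\cP}\e\min_{(h,b)\in\cB^2}\cE(\hat g_{h,b})}\longrightarrow1 .
\]
\end{thm}

Thus there is no logarithmic price for adapting to $\alpha$, $s$ and $H$ together. An integrated loss is essential here. Take $N=1$, $\alpha<\alpha'$ and $s<s'$. The remark after the proof of Theorem \ref{minimax} shows that, for large $L$, no estimator of $g(u_0)$ improves on the rate of $\cP(\alpha,s,\sigma,L)$ over both $\cP(\alpha',s,\sigma,L)$ and $\cP(\alpha,s',\sigma,L)$. Yet each of these two classes has a polynomially faster rate.

\section{Examples}

\noindent\textbf{Example 1: Gaussian errors.} The covariance $\rho(t)=\exp(-|t|^{2H})$, $0<H\le1$, gives (A6) with $\sigma(t)=t^H$. The case $H=1/2$ is the Ornstein--Uhlenbeck process, and $H=1$ gives smooth paths. The covariance $\rho\equiv1/2$ describes a random intercept with measurement error and gives $H=0$. For $\sigma_0^2\le1/2$, the covariance $(1-\sigma_0^2)\exp(-|t|^{2H})$ corresponds to measurement error of variance $\sigma_0^2$ and gives $\sigma(t)=\max(\sigma_0,t^H)$. The constant $A$ does not depend on $\sigma_0$, which may therefore vary with $n$.

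For $\alpha=\infty$, multiply any of these covariances by a smooth, nonnegative, compactly supported correlation function that is positive on $[-1,1]$. This increases $1-\rho^2$ by at most a multiple of $\min(t^2,1)$, so (A6) holds with the same $\sigma$. Table \ref{tab} lists the resulting rates.

\begin{table}[htb]
\centering
\caption{The rate for complete curves when $s=2$, and the order of the number of visits needed to reach it. With fewer visits, the rate is $(nN)^{-1/4}$ for $\alpha=2$ and $(nN)^{-2/7}$ for constant coefficients.}\label{tab}
\vskip .05in
\def\arraystretch{1.3}\small
\begin{tabular}{c|cc|cc}\hline
 &\multicolumn{2}{c|}{Varying coefficients, $\alpha=2$}&\multicolumn{2}{c}{Constant coefficients}\\
$H$&Rate&Visits&Rate&Visits\\ \hline
$1$&$n^{-2/7}$&$n^{1/7}$&$n^{-1/3}$&$n^{1/6}$\\
$1/2$&$n^{-1/3}$&$n^{1/3}$&$n^{-2/5}$&$n^{2/5}$\\
$1/3$&$(n/\log n)^{-2/5}$&$n^{3/5}(\log n)^{-8/5}$&$(n/\log n)^{-1/2}$&$n^{3/4}(\log n)^{-7/4}$\\
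$1/4$&$n^{-8/19}$&$n^{13/19}$&$n^{-1/2}$&$n^{3/4}$\\
$0$&$n^{-1/2}$&$n$&$n^{-1/2}$&$n^{3/4}$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Example 2: skewed and heteroscedastic errors.} Let $Z$ be a standardized Gaussian process, independent of the predictors, whose correlation $\rho$ at times $u,v$ satisfies $1-\rho^2\ge c\,\sigma(|u-v|)^2$. Let $\epsilon(u)=\Psi\{Z(u);X(u),u\}$, where each $\Psi(\cdot\,;x,u)$ is an increasing bijection of $\mathbb R$ whose inverse has uniformly bounded first and second derivatives. The derivatives of order $j\le2$ of a standardized bivariate normal density are bounded by a multiple of $(1-\rho^2)^{-(1+j)/2}$. By a change of variables, (A4) holds with $Q_0=Q$ and a suitable $L$.

\section{Concluding Remarks}

Equation (\ref{rate}) describes modal regression from independent data through to complete curves. Pooling the visits is rate optimal provided that the bandwidths reflect the dependence, and pairwise validation over subjects finds such bandwidths.

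The minimax results concern rates. We have not derived sharp minimax constants or limit distributions, and we report no numerical experiments. Visit times are random and independent of the subject, so a common fixed grid is not covered. The class $\cP$ contains all errors at least as rough as $\sigma$ prescribes. Our lower bound for the first term of (\ref{split}) uses independent errors, and only the second term is shown to be unavoidable near each Gaussian process. Finally, the theorems concern the global maximizer of (\ref{obj}), which an EM iteration need not find.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

For $\beta>0$ and $j=\lceil\beta\rceil-1$, let $\|v\|_{(\beta)}$ be the largest of $\|v\|_\infty,\ldots,\|v^{(j)}\|_\infty$ and the H\"older constant of order $\beta-j$ of $v^{(j)}$. For a random variable, $\|V\|_m=(\e|V|^m)^{1/m}$. The standard normal density is $\varphi$, as distinct from the kernel $\phi$. We take $L\ge2$.

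\medskip\noindent{\bf Technical Conditions:}
\begin{description}
\item[(A1)] $1/L\le f\le L$, $X\in[-1,1]^p$, and the eigenvalues of $\e(XX^T\mid U)$ are at least $1/L$.
\item[(A2)] Each component of $g$ has $\|\cdot\|_{(\alpha)}\le L$. If $\alpha=\infty$, then $g$ is a constant in $[-L,L]^p$.
\item[(A3)] For all $x,u,e$, we have $\|q(\cdot\mid x,u)\|_{(s+1)}\le L$ and $q(0\mid x,u)-q(e\mid x,u)\ge\min(e^2,1)/L$.
\item[(A4)] There is a law $Q_0$ for the subject with two properties.

(i) $\e_Q\bar\xi^{\,2}\le L\,\e_{Q_0}\bar\xi^{\,2}$ for all bounded $\xi$. This holds if $Q_0=Q$, or if $dQ/dQ_0\le L$.

(ii) Let $O,O'$ be two visits to one subject drawn from $Q_0$. The density of $Y$ given $(U,X)$ is at most $L$. Whenever $\sigma(|U-U'|)>0$, the pair $(Y,Y')$ has a density given $(U,X,U',X')$ whose weak derivative $\partial_y\partial_{y'}$ is at most $L\sigma(|U-U'|)^{-3}$ in absolute value.
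\item[(A5)] $K$ is bounded, nonnegative, zero outside $[-1,1]$ and bounded away from zero on $[-1/2,1/2]$. The kernel $\phi$ is a Schwartz function with $\int\phi=1$ and $\int t^j\phi(t)dt=0$ for integers $1\le j<s$. If $\alpha<\infty$, then $k_0\ge\lceil\alpha\rceil-1$.
\item[(A6)] There are a constant $A\ge1$ and a measurable, centered, stationary Gaussian process $Z$ on $\mathbb R$, with covariance $0\le\rho\le1$, such that $\rho\ge1/A$ on $[0,1]$ and
\[
A^{-1}\sigma(t\wedge1)\le\{1-\rho(t)^2\}^{1/2}\le A\,\sigma(t\wedge1),\qquad t>0.
\]
If $\alpha=\infty$, then $\rho$ also vanishes outside $[-A,A]$.
\end{description}

The Gaussian model attached to (A6) has $\omega=Z$ and $Y=Z(U)+\zeta$. Here $U$ is uniform, $\zeta\sim N\{0,1-\rho(0)\}$, and $X$ consists of a one followed by $p-1$ random signs. These are all independent and are drawn afresh at each visit. The response is standard normal at every time. The model satisfies (A1), and it satisfies (A4)(ii) for large $L$ by the bound on normal densities in Example 2.

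We use Bernstein's inequality in the following form. If $V_1,V_2,\ldots$ are independent and $|V_i|\le\beta$, then for $x>0$ and $m\ge1$,
\begin{equation}
\begin{split}
&\Pr\Big[\big|\textstyle\sum(V_i-\e V_i)\big|>C\{(x\sum\e V_i^2)^{1/2}+\beta x\}\Big]\le2e^{-x},\\
&\big\|\textstyle\sum(V_i-\e V_i)\big\|_m\le C_m\{(\sum\e V_i^2)^{1/2}+\beta\}.
\end{split}\label{bern}
\end{equation}
For nonnegative $V_i$ it follows that $\sum V_i\le C(\sum\e V_i+\beta x)$ with probability at least $1-2e^{-x}$, and that $\|\sum V_i\|_m\le C_m(\sum\e V_i+\beta)$.

Suppressing $(x,u)$, put $q_b(a)=\int\phi_b(e-a)q(e)de=\int\phi(t)q(a+bt)dt$. Taylor expansion of $q'$, with (A3) and (A5), gives
\begin{equation}
\|q_b'\|_\infty\le C,\qquad\|q_b'-q'\|_\infty\le Cb^s.\label{bias}
\end{equation}

\begin{lem}\label{second}
Assume (A1), (A3) and (A4). Let $\chi$ be a Schwartz function and let
\[
\xi=\pi(U,X)\,b^{-2}\chi'\left[\{Y-\mu(U,X)\}/b\right],
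\]
where $\mu$ and $\pi$ are measurable, $|\pi(u,x)|\le a(u)$, and $a$ is bounded and vanishes outside an interval of length $2h$. Then, with $C$ depending also on $\chi$,
\[
\e\xi^2\le Cb^{-3}\int_0^1a^2,\qquad \e\bar\xi^{\,2}\le ChJ(h,b)\int_0^1a^2 .
\]
\end{lem}

\begin{proof}
The conditional density of $Y$ is bounded under both $Q$ and $Q_0$. Hence $\e(\xi^2\mid U)\le Ca(U)^2b^{-3}$ under both, which gives the first claim.

By (A4)(i), $\e\bar\xi^{\,2}\le L\,\e_{Q_0}\{\xi(O)\xi(O')\}$. We bound $\Gamma=\e_{Q_0}\{\xi(O)\xi(O')\mid U,U'\}$ in two ways. First, $U'$ is independent of $O$ and $U$ is independent of $O'$, because the law of a visit time does not depend on $\omega$. The Cauchy--Schwarz inequality then gives $|\Gamma|\le Ca(U)a(U')b^{-3}$. Second, $\xi=\pi\,\partial_y\chi_b(y-\mu)$. Conditioning also on $X,X'$ and integrating by parts in $y$ and $y'$ gives $|\Gamma|\le Ca(U)a(U')\sigma(|U-U'|)^{-3}$. Therefore
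\[
\e\bar\xi^{\,2}\le C\int_0^1\!\!\int_0^1\frac{a(u)a(v)\,1\{|u-v|\le2h\}}{\{b+\sigma(|u-v|)\}^3}\,du\,dv .
\]
The second claim follows from $2a(u)a(v)\le a(u)^2+a(v)^2$ and the monotonicity of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $\lambda=\lambda(h,b)$, $J=J(h,b)$ and $B=h^\alpha+b^s$. Let $\theta_0\in\Theta$ have blocks $h^jg^{(j)}(u_0)/j!$ for $j<\alpha$, and zero blocks otherwise.

\emph{The expected objective.} For $\theta\in\Theta$, put $R=\theta_0^Tz-X^Tg(U)$ and $D=(\theta-\theta_0)^Tz$. When $|U-u_0|\le h$, we have $|R|\le Ch^\alpha$ and $|R+D|\le C$. Since $q'(0)=0$, (A3) and (\ref{bias}) give
\[
q_b(R)-q_b(R+D)\ge c(R+D)^2-CR^2-Cb^s|D|\ge cD^2/4-CB^2 .
\]
The set $\{|t|\le1/2:u_0+ht\in[0,1]\}$ contains $[0,1/2]$ or $[-1/2,0]$. By (A1) and (A5), the eigenvalues of $\e\{K_h(U-u_0)zz^T\}$ are therefore bounded away from zero. Hence
\begin{equation}
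\e\ell(\theta_0)-\e\ell(\theta)\ge c|\theta-\theta_0|^2-CB^2,\qquad\theta\in\Theta.\label{curv}
\end{equation}

\emph{Moments of the gradient.} Let $G=\nabla(\ell-\e\ell)$. Fix $\theta\in\mathbb R^d$ and a multi-index $\nu$ with $|\nu|\le d$. Each coordinate of $b^{|\nu|}\partial^\nu G(\theta)$ equals $n^{-1}\sum_i\PP_i\xi-\e\xi$ for a function $\xi$ as in Lemma \ref{second}, with $\chi=\phi^{(|\nu|)}$ and $a(u)=Ch^{-1}1\{|u-u_0|\le h\}$. For this function,
\[
|\xi|\le\frac C{hb^2},\quad|\bar\xi|\le\frac C{b^2},\quad\overline{\xi^2}\le\frac C{hb^4},\quad\e\xi^2\le\frac C{hb^3},\quad\e\bar\xi^{\,2}\le CJ .
\]
Take $m=4d$. Applying (\ref{bern}) to the subjects gives
\[
\Big\|\frac1n\sum_i\bar\xi(\omega_i)-\e\xi\Big\|_m\le C\Big\{\Big(\frac Jn\Big)^{1/2}+\frac1{nb^2}\Big\}.
\]
Next apply (\ref{bern}) to the visits given the subjects, and then its nonnegative version to $\sum_i\overline{\xi^2}(\omega_i)$. This gives
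\[
\Big\|\frac1n\sum_i\{\PP_i\xi-\bar\xi(\omega_i)\}\Big\|_m\le C\Big[\Big\{\frac{1+(nb)^{-1}}{nNhb^3}\Big\}^{1/2}+\frac1{nNhb^2}\Big],
\]
where both sides vanish if $N=\infty$. Since $1/n\le8\lambda^2\le8\lambda b^2$ and $\lambda\le1$, both bounds are at most $C\lambda$. Thus $\|b^{|\nu|}\partial^\nu G(\theta)\|_m\le C\lambda$.

Let $S$ be any ball of radius $b$ in $\mathbb R^d$. The Sobolev embedding of $W^{d,1}$ in the bounded functions gives, after rescaling,
\[
\sup_S|G|\le C\sum_{|\nu|\le d}b^{-d}\int_S|b^{|\nu|}\partial^\nu G| .
\]
By Minkowski's inequality, $\|\sup_S|G|\|_m\le C\lambda$. Let $G_0$ be the supremum of $|G|$ over the ball of radius $b$ about $\theta_0$, and let $G_1$ be its supremum over $\Theta$. Covering $\Theta$ by $Cb^{-d}$ balls, we obtain
\begin{equation}
\|G_0\|_m\le C\lambda,\qquad\|G_1\|_m\le Cb^{-d/m}\lambda=Cb^{-1/4}\lambda.\label{sups}
\end{equation}

\emph{Conclusion.} Let $\delta=|\hat\theta-\theta_0|$. By (\ref{curv}) and $\ell(\hat\theta)\ge\ell(\theta_0)$, the quantity $c\delta^2-CB^2$ is at most $\delta$ times the supremum of $|G|$ on the segment from $\theta_0$ to $\hat\theta$. So there is a constant $C_1$ such that $\delta\le C_1(B+G_1)$ always, and $\delta\le C_1(B+G_0)$ when $\delta\le b$. If $\delta>\max(b,2C_1B)$, then $b<\delta\le2C_1G_1$, and hence $\delta\le(2C_1G_1)^2/b$. In all cases,
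\[
\delta\le2C_1B+C_1G_0+4C_1^2G_1^2/b .
\]
By (\ref{sups}), $\|\delta\|_2\le C(B+\lambda+\lambda^2b^{-3/2})\le C(B+\lambda)$.
\end{proof}

The next lemma turns a perturbation of the normal density into a smooth displacement of its mode.

\begin{lem}\label{move}
Let $0<r\le1$, $h=r^{1/\alpha}$ and $b=r^{1/s}$. Let $w(u,y)$ be smooth on $[0,1]\times\mathbb R$, odd in $y$, and free of $u$ if $\alpha=\infty$. Suppose that
\begin{equation}
|\partial_u^j\partial_y^lw|\le C_{jl}\,\eta\,r\,h^{-j}b^{-(l-1)_+},\qquad j,l\ge0.\label{wb}
\end{equation}
There are $\eta_0>0$ and $L_0$, depending only on $\alpha$, $s$ and the $C_{jl}$, such that the following holds for $\eta\le\eta_0$. The density $\varphi(y)\{1+w(u,y)\}$ has a unique mode $m(u)$, and $|m(u)|\ge\frac23|\partial_yw(u,0)|$. If this is the density of $Y$ given $X=x$ and $U=u$, and the first entry of $X$ is one, then (A2) and (A3) hold with $g=(m,0,\ldots,0)^T$ and $L=L_0$.
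\end{lem}

\begin{proof}
For small $\eta$ we have $|w|\le1/2$, and oddness shows that the function is a density. Put $F=\partial_yw/(1+w)$. By (\ref{wb}), $|\partial_u^j\partial_y^lF|\le C_{jl}'\eta rh^{-j}b^{-l}$. Since $r\le b$, we have $|\partial_yF|\le1/2$ for small $\eta$. The log density thus has second derivative at most $-1/2$, and its unique maximizer solves $m=F(u,m)$. As $F(u,0)=\partial_yw(u,0)$ and $|F(u,0)-m|\le|m|/2$, the lower bound on $|m|$ follows. Also $q(0)\ge\varphi(0)$ and $q(e)\le q(0)\exp(-e^2/4)$, which gives the second part of (A3).

If $\alpha=\infty$, then $m$ is a bounded constant. Otherwise $\mu(t)=m(ht)/r$ solves $\mu=r^{-1}F(ht,r\mu)$. The right side has bounded partial derivatives of each order in $(t,\mu)$, and its derivative in $\mu$ is at most $1/2$ in absolute value. Implicit differentiation bounds each derivative of $\mu$, so $|m^{(j)}|\le C_jh^{\alpha-j}$. For $j=\lceil\alpha\rceil-1$ this yields
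\[
|m^{(j)}(u)-m^{(j)}(v)|\le Ch^{\alpha-j}\min(1,|u-v|/h)\le C|u-v|^{\alpha-j},
\]
which proves (A2). The same interpolation, applied to $|\partial_y^lw|\le Cb^{s+1-l}$ for $l\ge1$, bounds $\|w(u,\cdot)\|_{(s+1)}$. This gives the first part of (A3).
\end{proof}

We now reweight the Gaussian process by its own smoothed score. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. If $\alpha=\infty$, let it instead equal one on $[-A-1,A+1]$ and be supported in $[-A-2,A+2]$.

\begin{lem}\label{tilt}
Assume (A6). Let $r=r_{n,\infty}$, $h=r^{1/\alpha}$ and $b=r^{1/s}$, so that $J=J(h,b)=nr^2$. With $b_0^2=b^2+1-\rho(0)$, define
\[
W=-\frac{\eta r}{hJ}\int_{\mathbb R}\psi\Big(\frac{v-u_0}h\Big)\varphi_{b_0}'\{Z(v)\}\,dv .
\]
Then $\e W=0$, $|W|\le C\eta$ and $\e W^2\le C\eta^2/n$. The function $w(u,y)=\e\{W\mid Z(u)+\zeta=y\}$ satisfies the hypotheses of Lemma \ref{move}, and $\partial_yw(u,0)\ge c\eta r$ for $|u-u_0|\le h/4$. The constants depend only on $A$ and $\psi$.
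\end{lem}

\begin{proof}
Symmetry gives $\e W=0$. Since $r=b^s\le b^2$ and $J\ge1/8$, we have $|W|\le C\eta r/(Jb^2)\le C\eta$.

Let $\gamma(t)^2=b^2+1-\rho(t)^2$. By (A6), $\gamma(t)\asymp b+\sigma(|t|\wedge1)$ for $t\ne0$. As $\sigma$ is nondecreasing,
\begin{equation}
\sup_{a\in\mathbb R}\int\psi\Big(\frac{a+t}h\Big)\gamma(t)^{-3}dt\le ChJ,\qquad\int_0^{h/4}\rho(t)\gamma(t)^{-3}dt\ge chJ.\label{gam}
\end{equation}
The expectation of $\varphi_{b_0}'\{Z(v)\}\varphi_{b_0}'\{Z(v+t)\}$ is the mixed derivative at the origin of the centered normal density with variances $1+b^2$ and covariance $\rho(t)$. It therefore equals
\[
\frac{\rho(t)}{2\pi\{(1+b^2)^2-\rho(t)^2\}^{3/2}}\le\gamma(t)^{-3}.
\]
By (\ref{gam}), $\e W^2\le C\eta^2r^2/J=C\eta^2/n$.

Given $Z(u)+\zeta=y$, the variable $Z(u+t)$ is normal with mean $\rho(t)y$ and variance $\rho(0)-\rho(t)^2$. Hence
\begin{equation}
w(u,y)=-\frac{\eta r}{hJ}\int\psi\Big(\frac{u-u_0+t}h\Big)\varphi_{\gamma(t)}'\{\rho(t)y\}\,dt.\label{wform}
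\end{equation}
This is odd in $y$, and derivatives in $u$ fall on $\psi$ alone. The $l$th derivative in $y$ of the last factor is bounded by $C_l\gamma^{-2-l}\le C_l'b^{-(l-1)_+}\gamma^{-3}$, because $b\le\gamma\le\sqrt2$. Now (\ref{gam}) gives (\ref{wb}). If $\alpha=\infty$, the integrand in (\ref{wform}) vanishes for $|t|>A$, and the factor $\psi$ equals one for $|t|\le A$ and $u\in[0,1]$. So $w$ is then free of $u$. Finally,
\[
\partial_yw(u,0)=\frac{\eta r\varphi(0)}{hJ}\int\psi\Big(\frac{u-u_0+t}h\Big)\frac{\rho(t)}{\gamma(t)^3}\,dt .
\]
The integrand is nonnegative. If $|u-u_0|\le h/4$, the factor $\psi$ equals one on $[0,h/4]$ or on $[-h/4,0]$. The second part of (\ref{gam}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Keep the distributions $P_\omega$ of the Gaussian model and set $dQ_1=(1+W)dQ_0$, where $\eta$ is a sufficiently small constant times $\varepsilon$. Then $|W|\le\varepsilon$, and (A4) holds for both laws with reference law $Q_0$. Under $Q_1$, the density of $Y$ given $X$ and $U=u$ is $\varphi(y)\{1+w(u,y)\}$. By Lemmas \ref{move} and \ref{tilt}, both models are in $\cP$, and their values of $g(u_0)$ differ by at least $c\eta r_{n,\infty}$.

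The chi-squared divergence of $Q_1^{\otimes n}$ from $Q_0^{\otimes n}$ is at most $(1+C\eta^2/n)^n-1$. Their total variation distance is therefore at most $1/2$ for small $\eta$. The visits are generated from the subjects in the same way in both models, so the same bound holds for subjects and visits together. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
With the stated bandwidths, $\lambda=r_{n,N}=b^s\le b^2$, so Theorem \ref{upper} gives both upper bounds. It remains to prove lower bounds for each term of (\ref{split}).

We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Let models be indexed by $\tau\in\{0,1\}^M$, and let $I_1,\ldots,I_M$ be disjoint intervals. Suppose that the restriction of $g$ to $I_k$ depends only on $\tau_k$, and that its two versions have squared $L^2$ distance at least $\delta^2$. If changing one $\tau_k$ changes the law of the data by at most $1/2$ in total variation, then the minimax integrated risk is at least $cM\delta^2$.

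For $\alpha<\infty$ and a given $h$, we take $M=\lfloor1/h\rfloor$, $I_k=((k-1)h,kh)$ with midpoint $u_k$, and $\psi_k(u)=\psi\{(u-u_k)/h\}$. For $\alpha=\infty$, the coefficients in the two-point arguments are constant, so those arguments also bound the integrated risk.

\emph{The second term.} Let $r,h,b$ be as in Lemma \ref{tilt}. The pointwise bound is Theorem \ref{local}. For the integrated bound with $\alpha<\infty$, let $\omega=(Z_1,\ldots,Z_M)$, and let $U$ and $X$ be as in the Gaussian model. At time $U$, the response is $Z_k(U)+\zeta$ with probability $\psi_k(U)$, $k=1,\ldots,M$, and is a fresh standard normal variable with the remaining probability.

Under $Q_0$, let the $Z_k$ be independent copies of $Z$. The density of two responses at times $u,v$ is then a mixture of two standardized normal densities, with correlations $\rho(u-v)$ and $0$. Thus (A4)(ii) holds. Let $W_k$ and $w_k$ be given by Lemma \ref{tilt} for the process $Z_k$ and the center $u_k$, and set
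\[
dQ_\tau=\prod_k(1+\tau_kW_k)\,dQ_0 .
\]
The response density is $\varphi(1+w)$ with $w=\sum_k\tau_k\psi_kw_k$. The $\psi_k$ have disjoint supports, so $w$ satisfies (\ref{wb}) and Lemma \ref{move} applies.

To check (A4)(i), note that $\bar\xi$ has the additive form $\sum_k\xi_k(Z_k)$, and that the $Z_k$ are independent under every $Q_\tau$. Since $1+W_k\le2$, we have $\var_\tau\bar\xi\le2\var_0\bar\xi$. Moreover,
\[
|\e_\tau\bar\xi-\e_0\bar\xi|^2\le\Big\{\sum_k(\e_0W_k^2\,\var_0\xi_k)^{1/2}\Big\}^2\le\frac{CM}n\var_0\bar\xi\le C\var_0\bar\xi,
\]
because $\alpha\ge1$ gives $M\le1/r\le(8n)^{1/2}$. Hence $\e_\tau\bar\xi^{\,2}\le C\e_0\bar\xi^{\,2}$, with $C$ free of $L$, and all these models lie in $\cP$.

On $I_k$ the mode depends only on $\tau_k$. It is zero if $\tau_k=0$. If $\tau_k=1$, its absolute value is at least $c\eta r$ on the middle half of $I_k$. Changing $\tau_k$ from zero to one has chi-squared divergence $\e_0W_k^2\le C\eta^2/n$ per subject. For a small constant $\eta$, Assouad's lemma gives the lower bound $cMhr^2\ge cr^2/2$.

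\emph{The first term.} Let $N<\infty$, $r=(nN)^{-1/(2+1/\alpha+3/s)}$, $h=r^{1/\alpha}$ and $b=r^{1/s}$. Let $Q$ be a point mass, so that all $nN$ visits are independent. Take $U$ and $X$ as before, and give the response the density $\varphi(1+w)$ with
\[
w(u,y)=\eta r\,y\,\varphi(y/b)\sum_k\tau_k\psi_k(u).
\]
Then (\ref{wb}) holds, and $\partial_yw(u,0)=\eta r\varphi(0)\tau_k$ on the middle half of $I_k$. Condition (A4) holds with $Q_0=Q$, since the density of two responses is a product of densities with bounded derivatives and $\sigma\le1$. Changing one $\tau_k$ has chi-squared divergence at most $C\eta^2r^2hb^3=C\eta^2/(nN)$ per visit. Lemma \ref{move} and Assouad's lemma give the integrated bound $cr^2$. For the pointwise bound, and for $\alpha=\infty$, replace the sum over $k$ by either $0$ or $\psi\{(u-u_0)/h\}$ and use the two-point inequality.
\end{proof}

\noindent\emph{Remark.} In the last two-point argument, let $m$ be the mode function of the perturbed model, and subtract $m(U)$ from every response in both models. This changes neither their total variation distance nor the gap between their coefficients. One model now has $\alpha$-smooth coefficients and normal errors. The other has $g=0$ and an error density of smoothness $s+1$. For large $L$ they lie in $\cP(\alpha,s',\sigma,L)$ and $\cP(\alpha',s,\sigma,L)$, respectively. This proves the claim made after Theorem \ref{adapt}.

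\begin{proof}[Proof of Corollaries \ref{phase} and \ref{rootn}]
Let $\sigma(t)=t^H$. If $H=0$, then $J\asymp1$. If $H>0$ and $h^H\le b$, then $J\asymp b^{-3}$. In the remaining case, splitting the integral at $t=b^{1/H}$ gives
\[
J\asymp h^{-1}b^{1/H-3}\quad(H>\tfrac13),\qquad J\asymp h^{-1}\{1+\log(h/b^3)\}\quad(H=\tfrac13),\qquad J\asymp h^{-3H}\quad(H<\tfrac13).
\]
For $h=r^{1/\alpha}$, $b=r^{1/s}$ and $r<1$, the inequality $h^H\le b$ is equivalent to $\alpha\le Hs$. Solving $nr^2=J$ proves Corollary \ref{phase}.

For general $\sigma$, the bound $J\le b^{-3}$ shows that $r_{n,\infty}\downarrow0$. By monotone convergence, $nr_{n,\infty}^2=\int_0^1\{b+\sigma(ht)\}^{-3}dt$ tends to $\int_0^1\sigma^{-3}$ if $\alpha=\infty$, and to $\sigma(0+)^{-3}$ otherwise. This proves Corollary \ref{rootn}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
We use the empirical Bernstein inequality of Maurer and Pontil (2009, Theorem 11), in two-sided form. Let $V_1,\ldots,V_n$ be independent, not necessarily identically distributed, with $|V_i|\le\beta$, sample mean $T$ and sample variance $\hat v$. Then, with probability at least $1-4e^{-\Lambda}$,
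\begin{equation}
|T-\e T|\le(2\Lambda\hat v/n)^{1/2}+14\beta\Lambda/\{3(n-1)\}.\label{mp}
\end{equation}

Let $b_*$ be the smallest element of $\cB$ that is at least $\bar r^{1/s}$. From $1/8\le J\le b^{-3}$ we get $1/n\le\bar r^{1/s}\le(2\log n/n)^{1/(2s+3)}$, and so $b_*\le2\bar r^{1/s}$. Since $\Lambda\le C\log n$, the definition of $\bar r$ gives
\begin{equation}
b_*^s\le C\bar r,\quad b_*^2\ge\bar r,\quad\Lambda b_*\le C,\quad\frac\Lambda n+\frac\Lambda{nNb_*^3}\le8\Lambda\lambda^2(1,b_*)\le C\bar r^2.\label{bstar}
\end{equation}
Fix a pair $(k,l)$, and put $D=\cE(\tilde g_k)-\cE(\tilde g_l)$ and $\delta^2=\int_0^1\Delta^2$. Below we use at most $Cn$ events for this pair, each failing with probability at most $4e^{-\Lambda}$. They hold together, for all pairs, with probability at least $1-Cn^{-2}$.

\emph{Error of $T(b)$.} Let $\mathcal U$ denote all validation visit times, and let it be trivial if $N=\infty$. Given $\mathcal U$, the variables $\PP_i\xi_b$ are independent and bounded by $\|\phi'\|_\infty b^{-2}\max_i\PP_i\Delta(U)$. By (\ref{mp}),
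\[
|T(b)-\e\{T(b)\mid\mathcal U\}|\le\hat\lambda(b).
\]
For $N<\infty$, the conditional mean is the average of $\e(\xi_b\mid U=u)$ over the $nN$ independent visit times, because these times are independent of the subjects. By (\ref{bias}), this function of $u$ is bounded by $C\Delta(u)$. By (\ref{bern}), the conditional mean is therefore within $C\{\delta(\Lambda/n)^{1/2}+\Lambda/n\}$ of $\e\xi_b$. For $N=\infty$ the two are equal. Also $|\e\xi_b-D|\le C\delta b^s$ by (\ref{bias}). Hence
\begin{equation}
|T(b)-D|\le\hat\lambda(b)+B(b)\quad(b\in\cB),\qquad B(b)=C(\delta b^s+\delta\bar r+\bar r^2).\label{tb}
\end{equation}

\emph{Size of $\hat\lambda(b_*)$.} With $\pi=X^T(\tilde g_l-\tilde g_k)(U)$,
\[
\xi_b=-\int_0^1\pi\,\phi_b'\{Y-X^T\tilde g_k(U)-t\pi\}\,dt .
\]
Jensen's inequality and Lemma \ref{second}, with $h=1$ and $a=\Delta$, give
\[
\e(\PP_i\xi_b)^2\le N^{-1}\e\xi_b^2+\e\bar\xi_b^{\,2}\le Cn\delta^2\lambda^2(1,b).
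\]
By the nonnegative version of (\ref{bern}), $\PP_i\Delta(U)\le C(\delta+\Lambda/N)$ for every $i$. Then $|\PP_i\xi_{b_*}|\le\beta$, where $\beta=C(\delta+\Lambda/N)b_*^{-2}$ is not random. The same inequality, applied to the variables $\min\{(\PP_i\xi_{b_*})^2,\beta^2\}$, shows that
\[
\hat v(b_*)\le C\{n\delta^2\lambda^2(1,b_*)+\beta^2\Lambda/n\}.
\]
Using (\ref{bstar}), we conclude that
\begin{equation}
\hat\lambda(b_*)\le C\Big\{\delta\Lambda^{1/2}\lambda(1,b_*)+\frac{\delta\Lambda}{nb_*^2}+\frac{\Lambda^2}{nNb_*^2}\Big\}\le C(\delta\bar r+\bar r^2).\label{lhat}
\end{equation}

\emph{Choice of $\hat b$.} Since $B$ is increasing, (\ref{tb}) gives $\hat B(b_*)\le2B(b_*)$. Thus $\hat B(\hat b)+\hat\lambda(\hat b)\le2B(b_*)+\hat\lambda(b_*)$. If $\hat b\le b_*$, then $|T(\hat b)-D|\le\hat\lambda(\hat b)+B(b_*)$. If $\hat b>b_*$, comparison with $T(b_*)$ gives
\[
|T(\hat b)-D|\le\hat B(\hat b)+\hat\lambda(\hat b)+2\hat\lambda(b_*)+B(b_*).
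\]
In both cases the error is at most $3\{B(b_*)+\hat\lambda(b_*)\}$, which is at most $C(\delta\bar r+\bar r^2)$ by (\ref{bstar}) and (\ref{lhat}).

\emph{Choice of $\hat k$.} Write $e_k=\cE(\tilde g_k)^{1/2}$. Then $\delta\le C(e_k+e_l)$. With $\varrho$ a large enough constant times $\bar r$, we have for all pairs
\[
(e_k+e_l)(e_k-e_l-\varrho)-\varrho^2\le\hat D_{kl}\le(e_k+e_l)(e_k-e_l+\varrho)+\varrho^2 .
\]
Let $k_*$ minimize $e_k$, with minimum $e_*$. For $k=k_*$, the product on the right is positive only when $e_*\le e_l<e_*+\varrho$. Hence $\max_l\hat D_{k_*l}\le2\varrho(e_*+\varrho)$. If $e_k>e_*+3\varrho$, the left inequality gives $\hat D_{kk_*}>4\varrho e_*+5\varrho^2$, so $k$ is not selected. Therefore $e_{\hat k}\le e_*+3\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
Let $r=r_{n,N}$ and $n\ge8$. Monotonicity in (\ref{rate}) gives $r/\sqrt2\le r_{2n,N}\le r$. Denote the numerator and denominator in the theorem by $R_1^2$ and $R_0^2$.

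Round $r^{1/\alpha}$ and $r^{1/s}$ up to elements $h$ and $b$ of $\cB$. Both numbers are at least $r\ge1/n$, so each grows by a factor of at most two. Then $\lambda(h,b)\le r\le b^2$, and Theorem \ref{upper} gives $R_0\le Cr$. As $\cE$ is bounded and $1/n\le\bar r$, Theorem \ref{oracle} gives $R_0\le R_1\le R_0+C\bar r$. Theorem \ref{minimax}, applied with $2n$ subjects, gives $R_1\ge cr$. Both claims follow once we show that $\bar r/r\to0$ uniformly in $N$.

Apply (\ref{split}) to $\bar r$ and to $r$. The ratio of the first terms is
\[
(nN/\log n)^{-1/(2+3/s)}\,(nN)^{1/(2+1/\alpha+3/s)},
\]
which tends to zero uniformly in $N$ because $\alpha<\infty$. By Corollary \ref{phase}, each second term has the form $n^{-1/(2+\kappa)}$ up to logarithms. For $\bar r$, $\kappa=(3-1/H)_+/s$. For $r$, $\kappa$ is $3/s$ if $\alpha\le Hs$. Otherwise it is $1/\alpha+(3-1/H)/s$ when $H\ge1/3$, and $3H/\alpha$ when $H<1/3$. In each case it is strictly larger than $(3-1/H)_+/s$, so the ratio of the second terms also tends to zero.
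\end{proof}

\begin{thebibliography}{99}
\frenchspacing\small

\bibitem{bbs} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207, 425--517.

\bibitem{birge} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 42, 273--325.

\bibitem{bb} Blanke, D. and Bosq, D. (2000). A family of minimax rates for density estimators in continuous time. \emph{Stochastic Analysis and Applications}, 18, 871--900.

\bibitem{cy} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics}, 39, 2330--2355.

\bibitem{cl} Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Processes and their Applications}, 21, 179--193.

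\bibitem{cgtw} Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. \emph{Annals of Statistics}, 44, 489--514.

\bibitem{dk} Dalalyan, A. S. and Kutoyants, Yu. A. (2003). Asymptotically efficient estimation of the derivative of the invariant density. \emph{Statistical Inference for Stochastic Processes}, 6, 89--107.

\bibitem{ffs} Feng, Y., Fan, J. and Suykens, J. A. K. (2020). A statistical learning approach to modal regression. \emph{Journal of Machine Learning Research}, 21(2), 1--35.

\bibitem{gh} Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Annals of Probability}, 8, 1--67.

\bibitem{gl} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics}, 39, 1608--1632.

\bibitem{hein} Heinrich, C. (2014). The mode functional is not elicitable. \emph{Biometrika}, 101, 245--251.

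\bibitem{jnp} Jaramillo, A., Nourdin, I. and Peccati, G. (2021). Approximation of fractional local times: zero energy and derivatives. \emph{Annals of Applied Probability}, 31, 2143--2191.

\bibitem{kss} Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the mode. \emph{Journal of Econometrics}, 170, 92--101.

\bibitem{kle} Klemel\"a, J. (2005). Adaptive estimation of the mode of a multivariate density. \emph{Journal of Nonparametric Statistics}, 17, 83--105.

\bibitem{lee} Lee, M. J. (1989). Mode regression. \emph{Journal of Econometrics}, 42, 337--349.

\bibitem{mdw} Ma, X., Du, Y. and Wang, J. (2020). Model detection and variable selection for mode varying coefficient model. arXiv:2009.10291.

\bibitem{mpo} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of the 22nd Conference on Learning Theory}.

\bibitem{rom} Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. \emph{Annals of Statistics}, 16, 629--647.

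\bibitem{t90} Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. \emph{Problems of Information Transmission}, 26, 31--37.

\bibitem{t09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. New York: Springer.

\bibitem{uwy} Ullah, A., Wang, T. and Yao, W. (2021). Modal regression for fixed effects panel data. \emph{Empirical Economics}, 60, 261--308.

\bibitem{yl} Yao, W. and Li, L. (2014). A new regression model: modal linear regression. \emph{Scandinavian Journal of Statistics}, 41, 656--671.

\bibitem{yx} Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient modal regression. arXiv:1602.06609.

\bibitem{zw} Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Annals of Statistics}, 44, 2281--2321.

\bibitem{zh} Zhou, H. and Huang, X. (2019). Bandwidth selection for nonparametric modal regression. \emph{Communications in Statistics: Simulation and Computation}, 48, 968--984.

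\end{thebibliography}
\end{document}
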